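# Optimal High-Probability Proportionality in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of indivisible goods to $n$ agents with additive valuations, against a non-adaptive adversary. Choo et al. showed that uniformly random allocation achieves a $\Theta(1/\log(n/\delta))$ approximation to proportionality up to one good (PROP1) with probability $1-\delta$, and asked how well a general online algorithm can do. Later work reached $\Omega(1/\log\log(n/\delta))$. We determine the answer, up to absolute constants, for all $n\ge2$ and $\delta\le 1/2$, when the algorithm knows only $n$ and $\delta$. With $\sigma=\max\{1,\frac1n\ln\ln\frac1\delta\}$, the optimal factor is $\Theta(\ln(2\sigma)/\sigma)$. It is $(1+o(1))\ln\sigma/\sigma$ as $\sigma\to\infty$, uniformly in $n$. In particular, a constant factor is achievable with failure probability $\exp(-e^{n})$, and is achievable only if $\ln\ln(1/\delta)=O(n)$. The same parameter determines, for fixed accuracy, how small the goods must be for near-proportionality.

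## 1 Introduction

Platforms that assign compute jobs, service requests or donations must commit to each decision before seeing the next arrival. Randomization helps when the arrivals do not react to these decisions. A participant, however, experiences one realized allocation, so a fairness guarantee should come with a confidence level. We ask how much fairness must be given up as that confidence approaches certainty.

We work in the online fair division model and measure fairness by *proportionality up to one good* (PROP1). Certainty is out of reach: without information about the future, no deterministic algorithm guarantees a positive PROP1 factor independent of the number of goods (Neoh and Teh, 2026; Du and Sun, 2026). Against a non-adaptive adversary, Choo et al. (2026) showed that the uniformly random rule RAND achieves the factor $\Theta(1/\log(n/\delta))$ with probability $1-\delta$. They left open the best factor $\alpha^*(n,\delta)$ attainable by any online algorithm.

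Two recent papers improve on RAND. For large $n$, Chen and Long (2026) obtain a constant factor when $\log(1/\delta)=O(\log^{3/2}n)$. Cohen, Teh and Wooldridge (2026) obtain $\Omega(1/\log\log(n/\delta))$ for all $n$ and $\delta$. They prove this tight, over a range of $\delta$, for a stronger fractional benchmark, and leave optimality for PROP1 open.

We show that the answer depends on $n$ and $\delta$ through the single quantity
$$\sigma:=\max\Big\{1,\ \frac{\ln\ln(1/\delta)}{n}\Big\}.$$
Thus, at a given confidence level, having more agents *helps*.

### 1.1 Our Contributions and Paper Outline

**1. A limit for every online algorithm (Section 3).** We prove that $\alpha^*(n,\delta)\le(\ln\sigma+3)/\sigma$ (Corollary 3.2). The hard instances use only two distinct valuations.

**2. Amplifying tail bounds online (Section 4).** Consider nonnegative supermartingales of product form, each involving few rounds, with few of them involved in any round. Independent sampling keeps each below $z$ with probability $1-1/z$. We give an online sampling rule that, on any fixed input, improves this to $1-2e^{-\gamma z}$, where $\gamma$ does not depend on the length of the input (Theorem 4.1).

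**3. A matching algorithm (Section 5).** We give an algorithm that uses only $n$ and $\delta$ and matches the limit up to an absolute constant (Theorem 5.4). For large $\sigma$, the two bounds read
$$\frac{\ln\sigma-2\ln\ln\sigma-O(1)}{\sigma}\ \le\ \alpha^*(n,\delta)\ \le\ \frac{\ln\sigma+3}{\sigma}.$$
For fixed $n$ and $\delta\to0$, this gives
$$\alpha^*(n,\delta)=(1+o(1))\,\frac{n\ln\ln\ln(1/\delta)}{\ln\ln(1/\delta)}.$$
At $\delta=\exp(-e^n)$ our factor is constant, whereas the best previous guarantee is $\Omega(1/n)$.

**4. Small goods (Sections 3 and 5).** Fix $\varepsilon>0$. RAND gives every agent a $1-\varepsilon$ fraction of her proportional share, with probability $1-\delta$, if that share exceeds her largest item value by a factor of order $\log(n/\delta)$ (Choo et al., 2026). Cohen et al. (2026) reduced the factor to order $\log\log(n/\delta)$. We show that order $\sigma$ suffices (Theorem 5.5). For $\sigma\ge8$, a factor of $\sigma/4$ does not suffice even for $\frac12$-PROP1 (Corollary 3.2).

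## 2 Preliminaries and Related Work

There are $n\ge2$ agents and a finite sequence $G=(g_1,\dots,g_m)$ of goods. Agent $i\in[n]$ has a nonnegative additive valuation $v_i$. In round $t$, the algorithm sees every agent's value for $g_t$ and irrevocably gives the good to one agent. It does not know $m$. The final bundles are $A_1,\dots,A_n$. We write
$$M_i(t)=\max_{\tau\le t}v_i(g_\tau),\qquad v_i^{\max}=M_i(m).$$
Throughout, $\delta\in(0,1/2]$, and the constants hidden by asymptotic notation are absolute.

### 2.1 Fairness Notions

**Definition 2.1 ($\alpha$-PROP1).** An allocation is *$\alpha$-PROP1* if every agent $i$ with $A_i\ne G$ has a good $g\notin A_i$ such that $v_i(A_i\cup\{g\})\ge\alpha\, v_i(G)/n$.

An agent's favorite good either lies in her bundle or can be added to it. Hence a sufficient condition for $\alpha$-PROP1 is
$$\max\{v_i(A_i),\,v_i^{\max}\}\ge\alpha\, v_i(G)/n\quad\text{for all }i. \tag{1}$$

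**Definition 2.2 (Small goods).** An instance is *$y$-small* if $v_i^{\max}\le v_i(G)/(ny)$ for every agent $i$.

### 2.2 Adversaries and the Optimal Factor

A *non-adaptive* adversary fixes the instance before the algorithm draws its random bits. An *adaptive* adversary may choose each good after seeing the earlier decisions. We use the latter only as a proof device.

We define $\alpha^*(n,\delta)$ as the supremum of all $\alpha\in[0,1]$ for which some online algorithm, given $n$ and $\delta$, returns an $\alpha$-PROP1 allocation with probability at least $1-\delta$ on every fixed instance.

### 2.3 Other Related Work

**Online PROP1.** Du and Sun (2026) give a deterministic $\Omega(1/\log(nm))$ guarantee, and an adaptive adversary that limits the factor to $4n\log\log m/\log m$ for fixed $n$ and large $m$. For fixed $n$, guessing the algorithm's replies to their adversary would already give the order of our impossibility bound. Our construction supplies the leading constant and the uniformity in $n$. Our algorithm normalizes by running maxima, as theirs does, and groups values into geometric scales, as Chen and Long (2026) and Cohen et al. (2026) do.

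**Doubly Exponential Tails.** Such tails appear in the online correlated selection of Gao et al. (2021). Cohen et al. (2026) extend the induction used in that area and sample agents with weights doubly exponential in their deficits. Our sampling weights have a similar form. Our analysis instead adapts the proof of the local lemma of Erdős and Lovász (1975), in the spirit of the conditional estimates of Haeupler, Saha and Srinivasan (2011).

**Carpool Scheduling.** The deterministic part of our algorithm is the carpool rule of Fagin and Williams (1983), with debts truncated at zero. We analyze it by a subset-sum invariant of the kind used for cup games (Dietz and Sleator, 1987).

## 3 High Confidence Has a Price

In our construction, one agent cannot afford to miss many goods in a row. Each time she misses one, the next good becomes much more valuable to everyone else. Whenever she is finally served, the others therefore lose most of the value they have just seen.

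**Theorem 3.1.** *Let $\alpha\in(0,1]$ and $y\ge1/\alpha$ satisfy $y(\ln(1/\alpha)+3)\le\sigma$. For every online algorithm, there is a fixed $y$-small instance on which its output fails to be $\alpha$-PROP1 with probability greater than $\delta$.*

*Proof.* Set
$$K=ny,\qquad R=\lfloor K\rfloor+2,\qquad \theta=4/\alpha,\qquad m_0=3K\theta^{K+1}.$$
Note that $K\ge2$ and $1/K\le\alpha/n$.

We first describe an adaptive adversary that works in phases. At the start of a phase, let $T$ be agent $n$'s total value for all earlier goods, and put $L=1+KT$. The $r$-th good of the phase is worth $L$ to agent $n$ and $\theta^{r-1}$ to each other agent. The phase ends when agent $n$ receives a good. The adversary stops running phases as soon as one of the following cases occurs.

**Case 1: agent $n$ misses the first $R$ goods of a phase.** Her bundle is worth at most $T$, and each good is worth at most $L$ to her. Moreover,
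$$v_n(G)\ge RL>(K+1)L>K(T+L).$$
So she violates $\alpha$-PROP1, and $v_n^{\max}\le v_n(G)/K$. Append $\lceil K\rceil$ goods worth $0$ to her and $\theta^{R-1}$ to everyone else.

**Case 2: a phase ends, and more than $2K\theta^{R-1}$ goods have arrived.** Let $V$ be the common total value of agents $1,\dots,n-1$. Each good is worth between $1$ and $\theta^{R-1}$ to them. Hence $V>2K\theta^{R-1}$, and each good is worth less than $V/(2K)\le\alpha V/(2n)$.

In a phase of length $r$, these agents together receive $1+\dots+\theta^{r-2}$ out of $1+\dots+\theta^{r-1}$, a fraction of at most $1/\theta$. One of them therefore holds at most
$$\frac{V}{\theta(n-1)}\le\frac{\alpha V}{2n},$$
and violates $\alpha$-PROP1. Append $\lceil K\rceil$ goods worth the current $L$ to agent $n$ and $0$ to everyone else.

In both cases, the appended goods make the instance $y$-small. The violation persists however they are allocated.

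Before the appended goods, at most $2K\theta^{R-1}+R\le m_0$ goods arrive. The adversary observes only whether each goes to agent $n$, so it can produce at most $2^{m_0}$ instances. For every setting of its random bits, the algorithm fails on at least one of these. Hence it fails on some fixed one with probability at least $2^{-m_0}$.

It remains to compare this probability with $\delta$. For $n\ge2$ we have $\ln(12n)\le1.6n$ and $2\ln y\le1.6n(y-1)$. Using $\theta\le4y$,
$$\ln m_0\le ny\ln(4/\alpha)+\ln(12ny^2)\le ny\big(\ln(1/\alpha)+3\big)\le n\sigma.$$
The hypothesis forces $\sigma>1$, so $n\sigma=\ln\ln(1/\delta)$. Thus $\delta\le e^{-m_0}<2^{-m_0}$. ∎

**Corollary 3.2.** *We have $\alpha^*(n,\delta)\le(\ln\sigma+3)/\sigma$. If $\sigma\ge8$, no online algorithm achieves $\frac12$-PROP1 with probability $1-\delta$ on all $(\sigma/4)$-small instances.*

*Proof.* The first claim is trivial if $(\ln\sigma+3)/\sigma\ge1$. Otherwise, take $\alpha=1/y=(\ln\sigma+3)/\sigma$. For the second claim, take $\alpha=1/2$ and $y=\sigma/4$. ∎

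Both statements also hold when $m$ is known, since the instances can be padded to a common length with worthless goods.

## 4 Amplifying Tail Bounds Online

To match Theorem 3.1, we need failure probabilities far below those of independent sampling. We obtain them in an abstract setting.

In each round $t\in[m]$, we choose an option $a_t$ from a finite set that carries a *reference distribution* $p_t$. There is a finite family of *tests*. A test $C$ consists of a set of rounds and, for each round $t\in C$, a multiplier $r_{C,t}(a)\ge0$ satisfying
$$\sum_a p_t(a)\,r_{C,t}(a)\le1. \tag{2}$$
Its *score* after round $t$ is
$$Z_C^{(t)}=\prod_{\tau\in C,\ \tau\le t}r_{C,\tau}(a_\tau),$$
where an empty product equals $1$. The distributions, tests and multipliers are fixed in advance. In round $t$ we learn $p_t$, the tests containing $t$, and their multipliers for that round.

The *tilted rule* with parameter $\gamma$ chooses $a_t=a$ with probability proportional to
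$$p_t(a)\exp\Big(-\gamma\sum_{C\ni t}Z_C^{(t-1)}r_{C,t}(a)\Big). \tag{3}$$

**Theorem 4.1.** *Let $W,\Delta\ge1$ be integers. Suppose every test has at most $W$ rounds and every round lies in at most $\Delta$ tests. Under the tilted rule with $\gamma=1/(8\Delta^3W^2)$, every test $C$ and round $t$ satisfy*
$$\mathbb E\big[e^{\gamma Z_C^{(t)}}\big]\le2,\qquad\text{and hence}\qquad \Pr\big[Z_C^{(t)}>z\big]\le2e^{-\gamma z}\ \text{ for all }z.$$

*Proof idea.* Relative to independent sampling, the density of the entire run telescopes into a constant times a product of factors in $(0,1]$. Each factor depends on few rounds and has mean close to $1$. One of them is $e^{-\gamma Z_C}$. The desired expectation is the ratio by which the mean of the product grows when this factor is deleted, and the local lemma induction bounds that ratio. The full proof is in Appendix A.

## 5 An Optimal Algorithm

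Our algorithm allocates each good in two steps. It sorts the agents into *pools*, according to how the good compares with the best good each has seen, and selects a pool by the tilted rule. It then selects an agent within the pool deterministically.

This division explains the factor $1/n$ in $\sigma$. Selecting a pool benefits all its members at once, so the random step loses only about $n\sigma$ goods' worth of an agent's *total* value. That is about $\sigma$ goods' worth of her proportional share. The deterministic step needs no error probability, because each pool maintains a bounded number of counters.

**Parameters.** The algorithm has an accuracy $\varepsilon\in(0,1/4]$ and two modes. In the *balanced* mode, $b=\varepsilon$. In the *skewed* mode, $b=3e^{1/\varepsilon}$. Put
$$\rho=1+\varepsilon,\qquad B=\rho+b,\qquad h=\lceil\log_\rho(5B/\varepsilon^7)\rceil.$$
Goods that nobody values are allocated arbitrarily and ignored from now on.

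**Pools.** If $v_i(g_t)>0$, the *depth* of agent $i$ in round $t$ is
$$k_i(t)=\big\lfloor\log_\rho\big(M_i(t)/v_i(g_t)\big)\big\rfloor.$$
Pool $0$ consists of the depths $0,\dots,h-1$. Pool $j\ge1$ consists of the single depth $h+j-1$. Let $H_j(t)$ be the set of agents whose depth in round $t$ lies in pool $j$.

The options in round $t$ are the pools with $H_j(t)\neq\varnothing$. We take $p_t(j)$ proportional to $|H_j(t)|/n+\beta_j$, where $\beta_0=b$ and $\beta_j=\varepsilon/(j(j+1))$ for $j\ge1$. These weights sum to at most $B$, so
$$p_t(j)\ge\frac{|H_j(t)|}{Bn}\qquad\text{and}\qquad p_t(j)\ge\pi_j:=\frac{\max\{\beta_j,1/n\}}{B}. \tag{4}$$

**Tests.** Let $c_0=1$ and $c_j=\rho^{-(h+j-1)}$ for $j\ge1$. For $i\in H_j(t)$, define
$$x_{i,t}=\frac{v_i(g_t)}{c_jM_i(t)}\in(\rho^{-h},1].$$
Let $\lambda_j=\varepsilon\pi_j/\rho$, except that $\lambda_0=1/\varepsilon$ in the skewed mode. Set
$$Q=\rho^{h+1}Bn/\varepsilon^2,\qquad W=\lceil Qn\sigma\rceil^2,\qquad \Lambda=n\sigma+9\ln W.$$

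For each pair $(i,j)$, list the rounds with $i\in H_j(t)$. Every round of the list starts a test, which consists of that round and the next $W-1$ rounds of the list, or as many as exist. Its multipliers are
$$r_{C,t}(a)=\exp\Big(\lambda_j\,x_{i,t}\Big(1-\rho\,\frac{\mathbf 1[a=j]}{p_t(j)}\Big)\Big). \tag{5}$$
A high score thus indicates that the agent's pool has been chosen too rarely. Each round lies in at most $\Delta=nW$ tests. All these objects depend only on the values revealed so far, and not on the allocation.

> **Algorithm 1** (given $n$, $\delta$, $\varepsilon$ and a mode)
>
> Initialize a debt $D_{i,k}=0$ for each agent $i$ and depth $k$. When $g_t$ arrives:
>
> 1. Draw a pool $a_t$ by the tilted rule (3) with $\gamma=1/(8n^3W^5)$. Put $H=H_{a_t}(t)$ and $w=1/p_t(a_t)$.
> 2. Give $g_t$ to an agent $i^*\in H$ with the largest debt $D_{i^*,k_{i^*}(t)}$.
> 3. Add $w$ to $D_{i,k_i(t)}$ for every $i\in H$.
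> 4. Subtract $w|H|$ from $D_{i^*,k_{i^*}(t)}$, and reset this debt to $0$ if it is negative.

The analysis passes through the quantity
$$Y_i=\sum_{t:\ i\in H_{a_t}(t)}\frac{v_i(g_t)}{p_t(a_t)},$$
which would be an unbiased estimate of $v_i(G)$ under independent sampling. The next two lemmas, proved in Appendix B, handle the two steps of the algorithm.

**Lemma 5.1.** *On every fixed instance, with probability at least $1-\delta$, all agents $i$ satisfy*
$$(1-2\varepsilon)\,v_i(G)\le\rho Y_i+\frac{\rho\Lambda}{\lambda_0}\,v_i^{\max}.$$

**Lemma 5.2.** *In every run, all agents $i$ satisfy*
$$Y_i\le\rho Bn\,v_i(A_i)+\frac{5nh^2}{\varepsilon}\,v_i^{\max}.$$

Substituting the second bound into the first gives the main guarantee.

**Proposition 5.3.** *On every fixed instance, with probability at least $1-\delta$, Algorithm 1 ensures for all agents $i$ that*
$$(1-2\varepsilon)\frac{v_i(G)}n\le\rho^2B\,v_i(A_i)+\kappa\,v_i^{\max},\qquad\text{where }\ \kappa=\rho\Big(\frac{\Lambda}{n\lambda_0}+\frac{5h^2}{\varepsilon}\Big). \tag{6}$$
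*By (1), the allocation is then $\frac{1-2\varepsilon}{\rho^2B+\kappa}$-PROP1.*

To choose the parameters, note that $\rho^h\le5\rho B/\varepsilon^7$, so $\ln W=O(\ln(n\sigma B/\varepsilon))$. Consequently,
$$\Lambda/n=\sigma+O\big(\ln(\sigma B/\varepsilon)\big),\qquad h=O\big(\varepsilon^{-1}\ln(B/\varepsilon)\big). \tag{7}$$
In the balanced mode, $B=1+2\varepsilon$ and $\lambda_0\ge\varepsilon^2/(\rho B)\ge\varepsilon^2/2$. In that mode, (7) gives
$$\kappa=O(\sigma/\varepsilon^4). \tag{8}$$

**Theorem 5.4.** *For all $n\ge2$ and $\delta\in(0,1/2]$,*
$$\alpha^*(n,\delta)=\Theta\Big(\frac{\ln(2\sigma)}{\sigma}\Big).$$
*Moreover, there are absolute constants $\sigma_0$ and $C_0$ such that, whenever $\sigma\ge\sigma_0$,*
$$\frac{\ln\sigma-2\ln\ln\sigma-C_0}{\sigma}\le\alpha^*(n,\delta)\le\frac{\ln\sigma+3}{\sigma}.$$

*Proof.* The upper bounds follow from Corollary 3.2.

For large $\sigma$, use the skewed mode with $1/\varepsilon=\ln\sigma-2\ln\ln\sigma$. Then $b=3\sigma/\ln^2\sigma$, so $B=O(\varepsilon^2\sigma)$. By (7), $\Lambda/n=\sigma+O(\ln\sigma)$ and $h^2/\varepsilon=O(\ln^5\sigma)$. Since $\lambda_0=1/\varepsilon$,
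$$\rho^2B+\kappa=(1+O(\varepsilon))\,\varepsilon\sigma.$$
Proposition 5.3 therefore gives the factor
$$\frac{1-O(\varepsilon)}{\varepsilon\sigma}=\frac{\ln\sigma-2\ln\ln\sigma-O(1)}{\sigma}.$$

For $\sigma$ below any fixed constant, use the balanced mode with $\varepsilon=1/4$. By (8), the factor is $\Omega(1)$. ∎

**Theorem 5.5.** *There is an absolute constant $C_1$ with the following property. For every $\varepsilon\in(0,1)$, there is an online algorithm, given $n$, $\delta$ and $\varepsilon$, such that on every fixed $(C_1\sigma/\varepsilon^5)$-small instance, with probability at least $1-\delta$,*
$$v_i(A_i)\ge(1-\varepsilon)\,v_i(G)/n\quad\text{for all }i.$$

*Proof.* Use the balanced mode with accuracy $\varepsilon'=\varepsilon/7$. By (8), a large enough $C_1$ ensures $\kappa v_i^{\max}\le\varepsilon'v_i(G)/n$. Then (6) gives
$$v_i(A_i)\ge\frac{1-3\varepsilon'}{(1+\varepsilon')^2(1+2\varepsilon')}\cdot\frac{v_i(G)}n\ge(1-7\varepsilon')\frac{v_i(G)}n.\qquad∎$$

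**Discussion.** Algorithm 1 uses $\delta$ only through $\sigma$, so one algorithm serves every $\delta\ge\exp(-e^n)$. For smaller $\delta$ it must be told the target confidence, unlike the algorithms of Chen and Long (2026) and Cohen et al. (2026).

We have not optimized the constant for bounded $\sigma$. For polynomially small $\delta$ and large $n$, the factor $(3-\sqrt5)/2-o(1)$ of Chen and Long is larger than the constant our analysis gives. Similarly, Theorem 5.5 has the optimal dependence on $n$ and $\delta$ for fixed $\varepsilon\le 1/2$, but a worse dependence on $\varepsilon$ than the bound for RAND.

## 6 Conclusion

Against a non-adaptive adversary, the best PROP1 factor at confidence $1-\delta$ remains constant until the failure probability is doubly exponentially small in $n$. Beyond that point it decays as $\ln\sigma/\sigma$, with leading constant one.

Two questions remain. What is the exact optimal constant when $\sigma$ is bounded? Can one algorithm be optimal for all $\delta$ simultaneously?

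## References

- T. Chen and J. Long. Randomized online fair division: High-probability and expected realized fairness. arXiv:2609.23577, 2026.
- D. Choo, W. Fu, D. Khu, T. Y. Neoh, T.-Y. Poon and N. Teh. Approximate proportionality in online fair division. *ICML*, 2026. arXiv:2508.03253.
- S. Cohen, N. Teh and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.
- P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- Y. Du and A. Sun. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.
- P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
- R. Fagin and J. H. Williams. A fair carpool scheduling algorithm. *IBM Journal of Research and Development*, 1983.
- R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan and Y. Zhong. Improved online correlated selection. *FOCS*, 2021.
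- B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 2011.
- T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

# Appendix

## A Omitted Proofs from Section 4

### A.1 Proof of Theorem 4.1

Deleting the rounds after $t$ preserves the hypotheses and the law of $a_1,\dots,a_t$. We may therefore assume that the round in the statement is $m$. Let $\mathbb E_0$ denote expectation when the $a_t$ are drawn independently from the $p_t$. By (2), every score has $\mathbb E_0$-mean at most $1$.

**Step 1: factorizing the density.** Put
$$S_t=\sum_{C\ni t}Z_C^{(t-1)},\qquad S_t'=\sum_{C\ni t}Z_C^{(t)},$$
and let $\nu_t$ be the sum of the weights (3) over all options. Jensen's inequality and (2) give
$$e^{-\gamma S_t}\le\nu_t\le1.$$
The density of the tilted run with respect to independent sampling is $\prod_t e^{-\gamma S'_t}/\nu_t$. Since
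$$\sum_t(S_t'-S_t)=\sum_C\big(Z_C^{(m)}-1\big),$$
this density is a constant multiple of the product of the *factors*
$$f_t=e^{-\gamma S_t}/\nu_t\quad(\text{one per round}),\qquad f_C=e^{-\gamma Z_C^{(m)}}\quad(\text{one per test}).$$
All factors take values in $(0,1]$. Also $f_t\ge1-\gamma S_t$ and $f_C\ge1-\gamma Z_C^{(m)}$. Hence every factor $f$ satisfies
$$\mathbb E_0[1-f]\le\eta:=\gamma\Delta.$$

**Step 2: locality.** Define the *scope* of $f_C$ to be the rounds of $C$, and the scope of $f_t$ to be the union of the tests containing $t$. Each factor is a function of the options chosen in its scope.

A scope has at most $\Delta W$ rounds. A round lies in the scopes of at most $\Delta$ factors $f_C$ and at most $\Delta W$ factors $f_t$. So each scope meets the scopes of at most $d=2\Delta^2W^2$ factors. Our choice of $\gamma$ gives $\eta d=1/4$.

**Step 3: deleting a factor.** For a set $F$ of factors, write $\Pi_F$ for their product. We claim that for every factor $f\notin F$,
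$$\mathbb E_0[f\,\Pi_F]\ge(1-2\eta)\,\mathbb E_0[\Pi_F]. \tag{9}$$
We use induction on $|F|$. Let $F'\subseteq F$ consist of the factors whose scopes are disjoint from that of $f$. By independence,
$$\mathbb E_0[(1-f)\Pi_F]\le\mathbb E_0[(1-f)\Pi_{F'}]\le\eta\,\mathbb E_0[\Pi_{F'}].$$
Now add the at most $d$ members of $F\setminus F'$ to $F'$, one at a time. Each is added to a set smaller than $F$, so the induction hypothesis gives
$$\mathbb E_0[\Pi_F]\ge(1-2\eta)^d\,\mathbb E_0[\Pi_{F'}]\ge\tfrac12\mathbb E_0[\Pi_{F'}].$$
The last two displays prove (9). When $F=\varnothing$, they use no induction hypothesis.

Finally, let $F$ consist of all factors other than $f_C$. By Step 1 and (9),
$$\mathbb E\big[e^{\gamma Z_C^{(m)}}\big]=\frac{\mathbb E_0[\Pi_F]}{\mathbb E_0[f_C\,\Pi_F]}\le\frac1{1-2\eta}\le2.$$
The tail bound follows from Markov's inequality. ∎

## B Omitted Proofs from Section 5

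### B.1 Auxiliary Estimates

The following form of summation by parts lets us handle growing maxima.

**Lemma B.1.** *If $0\le u_1\le\dots\le u_q$ and every suffix sum $z_r+\dots+z_q$ is at most $R$, then $\sum_ru_rz_r\le u_qR$.*

*Proof.* With $u_0=0$, the sum equals $\sum_r(u_r-u_{r-1})(z_r+\dots+z_q)$. ∎

Next, the pools $j\ge1$ contribute little in total. We have $\sum_{j\ge1}j(j+1)\rho^{-(j-1)}=2\rho^3/\varepsilon^3$ and $2\rho^4\le5$. By the choice of $h$,
$$\sum_{j\ge1}\frac{c_j}{\pi_j}\le\sum_{j\ge1}\frac{c_j}{\lambda_j}\le\frac{\rho B}{\varepsilon^2}\,\rho^{-h}\cdot\frac{2\rho^3}{\varepsilon^3}\le\varepsilon^2. \tag{10}$$
Since $\lambda_0\le1/\varepsilon$ in both modes, it follows that
$$\sum_{j\ge0}\frac{c_j}{\lambda_j}\le\frac{\rho}{\lambda_0}. \tag{11}$$

Finally, $W$ and $\Lambda$ satisfy
$$\frac{\Lambda\rho^h}{\lambda_jW}\le\varepsilon\ \text{ for all }j,\qquad\text{and}\qquad 2W\exp(-\gamma e^\Lambda)\le\frac{\varepsilon\delta}{n}. \tag{12}$$

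For the first inequality, let $X=\lceil Qn\sigma\rceil$. Then $Q\ge n/\varepsilon^2\ge32$ and $X\ge2Q\ge64$, so
$$Q\Lambda\le X+9X\ln X\le X^2=W.$$
As $\lambda_j\ge\varepsilon/(\rho Bn)$, the left side of the first inequality is at most $\varepsilon Q\Lambda/W\le\varepsilon$.

For the second, use $W\ge n/\varepsilon^2$ and $e^{n\sigma}\ge\max\{1,\ln(1/\delta)\}$ to get
$$\gamma e^\Lambda=\frac{W^4e^{n\sigma}}{8n^3}\ge We^{n\sigma}\ge W-1+\ln\frac1\delta\ge\ln\frac{W^2}{\delta}.$$
Hence $2W\exp(-\gamma e^\Lambda)\le2\delta/W\le\varepsilon\delta/n$.

### B.2 Proof of Lemma 5.1

**Step 1: the multipliers satisfy (2).** Abbreviate $p=p_t(j)$, $\lambda=\lambda_j$ and $x=x_{i,t}$. The reference mean of (5) is
$$\varphi(x)=e^{\lambda x}\big(1-p+p\,e^{-\rho\lambda x/p}\big).$$

Suppose first that $\lambda=\varepsilon\pi_j/\rho$. By (4), $z:=\rho\lambda x/p\le\varepsilon$. So $1-e^{-z}\ge z/(1+z)\ge z/\rho$, and
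$$\varphi(x)\le e^{\lambda x}(1-\lambda x)\le1.$$

Otherwise, $j=0$ and the mode is skewed. Then $1-p\le\rho/B\le\rho/b$ and $\rho/p-1\ge\varepsilon$, so
$$\varphi(1)\le\frac{\rho\, e^{1/\varepsilon}}{b}+e^{-1}=\frac\rho3+\frac1e<1.$$
Since $\varphi$ is convex and $\varphi(0)=1$, we again have $\varphi(x)\le1$ on $[0,1]$.

The instance is fixed, so Theorem 4.1 applies with $\Delta=nW$.

**Step 2: bad blocks are rare.** Fix an agent $i$. We may assume $v_i(G)>0$. For each pool $j$, cut the list of rounds with $i\in H_j(t)$ into *blocks* of $W$ consecutive entries, working backwards from the end. Only the earliest block can be shorter. The blocks depend only on the instance. Write $v_i(I)$ for agent $i$'s value for the goods in block $I$.

Call a block *bad* if the sum of
$$z_t=x_{i,t}\Big(1-\rho\,\frac{\mathbf 1[a_t=j]}{p_t(j)}\Big)$$
over some suffix of the block exceeds $\Lambda/\lambda_j$.

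If the block ends in round $\tau$, such a suffix sum equals $\lambda_j^{-1}\ln Z_C^{(\tau)}$, where $C$ is the test of $(i,j)$ that starts where the suffix starts. By Theorem 4.1, a union bound over at most $W$ suffixes, and (12), each block is bad with probability at most $\varepsilon\delta/n$.

The blocks of all pools partition the goods that $i$ values positively. By Markov's inequality, with probability at least $1-\delta/n$, the bad blocks have total value at most $\varepsilon v_i(G)$. Assume this event from now on.

**Step 3: summing over blocks.** Define the *loss* of a block $I$ of pool $j$ as
$$\sum_{t\in I}c_jM_i(t)\,z_t=\sum_{t\in I}v_i(g_t)\Big(1-\rho\,\frac{\mathbf 1[a_t=j]}{p_t(j)}\Big).$$
The losses of all blocks sum to $v_i(G)-\rho Y_i$. By Lemma B.1, a block that is not bad and ends in round $\tau$ has loss at most $c_jM_i(\tau)\Lambda/\lambda_j$. There are three kinds of blocks.

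- *Bad blocks.* The loss of $I$ is at most $v_i(I)$. These blocks contribute at most $\varepsilon v_i(G)$.
- *Blocks that are neither bad nor last in their list.* The next block $I'$ has $W$ rounds, so $v_i(I')\ge W\rho^{-h}c_jM_i(\tau)$. By (12), the loss is at most $\varepsilon v_i(I')$. These blocks contribute at most $\varepsilon v_i(G)$.
- *Last blocks that are not bad.* There is at most one per pool. By (11), they contribute at most $\rho\Lambda v_i^{\max}/\lambda_0$.

Therefore
$$v_i(G)-\rho Y_i\le2\varepsilon v_i(G)+\rho\Lambda v_i^{\max}/\lambda_0.$$
A union bound over the $n$ agents completes the proof. ∎

### B.3 Proof of Lemma 5.2

We first bound the debts within one pool.

**Lemma B.2.** *Consider $N$ counters that start at $0$. In each step, a nonempty set $H$ of counters and a weight $w\in[0,\omega]$ are given, and a largest counter $u\in H$ is selected. Every counter in $H$ increases by $w$. Then $u$ decreases by $w|H|$ and is reset to $0$ if negative. After every step, all counters are at most $2N\omega$.*

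*Proof.* Let $\Psi(s)=\omega s(2N-s)$, which is nondecreasing on $[0,N]$. We show by induction that every set $S$ of counters has sum $D(S)\le\Psi(|S|)$. Singletons then give the lemma.

Let $D$ and $D'$ denote the values before and after a step. Put $s=|S|$ and $q=|S\cap H|$.

**Case 1: $u\notin S$.** Since $u$ is largest in $H$, the induction hypothesis gives
$$D(S)+D(u)\le\Psi(s+1),\qquad D(S)-qD(u)\le D(S\setminus H)\le\Psi(s-q).$$
Adding $q$ times the first inequality to the second,
$$(q+1)D(S)\le q\Psi(s+1)+\Psi(s-q)=(q+1)\big(\Psi(s)-\omega q\big).$$
Thus $D'(S)=D(S)+wq\le\Psi(s)$.

**Case 2: $u\in S$.** If $u$ is not reset, then $D'(S)=D(S)+wq-w|H|\le D(S)$. If it is reset, then Case 1 gives $D'(S)=D'(S\setminus\{u\})\le\Psi(s-1)\le\Psi(s)$. ∎

Pool $0$ has $N_0=nh$ debts, and each pool $j\ge1$ has $N_j=n$. The debts of pool $j$ change only when $a_t=j$. In such a round, (4) gives $w\le1/\pi_j$ and $w|H|\le Bn$. By Lemma B.2, these debts lie in $[0,2N_j/\pi_j]$ after every round.

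Fix an agent $i$ and a depth $k$ in pool $j$. For the rounds with $k_i(t)=k$, put
$$z_t=\frac{\mathbf 1[a_t=j]}{p_t(j)}-Bn\cdot\mathbf 1[g_t\in A_i].$$
The change in $D_{i,k}$ is at least $z_t$ in each such round, and is zero in all other rounds. Hence every suffix sum of the $z_t$ is at most $2N_j/\pi_j$.

Apply Lemma B.1 with $u_t=\rho^{-k}M_i(t)$. Since $v_i(g_t)\le u_t\le\rho\,v_i(g_t)$, we obtain
$$\sum_{t:\,k_i(t)=k}v_i(g_t)\frac{\mathbf 1[a_t=j]}{p_t(j)}\ \le\ \rho Bn\sum_{t:\,k_i(t)=k,\ g_t\in A_i}v_i(g_t)\ +\ \frac{2N_j\rho^{-k}}{\pi_j}\,v_i^{\max}.$$

Now sum over all depths. The left sides add up to $Y_i$, and the first terms on the right add up to $\rho Bn\,v_i(A_i)$. We have $1/\pi_0\le B/b\le2/\varepsilon$. Together with (10), this bounds the total coefficient of $v_i^{\max}$ by
$$h\cdot\frac{2nh}{\pi_0}+2n\sum_{j\ge1}\frac{c_j}{\pi_j}\le\frac{4nh^2}{\varepsilon}+2n\le\frac{5nh^2}{\varepsilon}.\qquad∎$$
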